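# Communication Power Can Swing Θ(ε^{-1/2}) Times as the Power Budget Grows in ε-Optimal Sensor Networks with Identical Nodes and Two Link Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a solar-powered sensor network, the best split of energy between sensing and communication depends on the power budget. Zhang, Kurose, Liu, Towsley and Zink observed in simulation that the communication power can dip slightly when every node's budget is raised. We determine how far this effect can go when the sink has no power constraint.

Take any rational radio powers with positive sending power, any two distinct rational link speeds, any concave and strictly increasing utility, and any factor $R>1$. For a suitable maximum sensing rate and a suitable fixed budget interval, we construct networks of $n=\Theta(\log(1/\varepsilon))$ identical nodes with the following property. Under every policy that stays within $\varepsilon$ per node of the optimal utility, the communication power rises and falls by the factor $R$ a total of $\Omega(\varepsilon^{-1/2})$ times as the budget increases. In particular, optimal policies swing $2^{\Omega(n)}$ times.

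The dependence on $\varepsilon$ is tight: $O(\varepsilon^{-1/2})$ swings suffice whenever halving the budget costs bounded utility per node, as it does in our networks. The construction also shows that deciding whether a budget supports the energy-rich sensing rates is as hard as linear programming feasibility.

## I. Introduction

A node in a rechargeable sensor network spends its energy on acquiring data and on forwarding data. Zhang, Kurose, Liu, Towsley and Zink [1] formulated the resulting trade-off as a utility maximization problem for networks with fixed directional antennas, and gave a distributed algorithm for it. Because the harvested power follows the weather, they also examined how the solution changes with a budget common to all nodes.

Their study has two findings that concern us. First, when energy is plentiful and all nodes share a strictly concave utility, the optimal rates are max-min fair [1, Theorem 7.1]. A three-node example shows that this can fail under energy constraints. Second, in a simulated network of 30 radars, the communication power rises as the budget goes from 7W to 9W and then falls slightly on the way to 13W [1, Section VII-B]. These findings leave open whether the energy-constrained problem is only mildly less regular than the energy-rich one. For example, one might hope that with identical nodes the communication power has a few shallow turns, or that a small sacrifice of utility removes almost all of them.

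We show that neither hope is justified in the worst case. Call a solution $\varepsilon$-optimal if it loses at most $\varepsilon$ utility per node.

- **Lower bound (Theorem 6.1).** With identical nodes, a common utility and two link speeds, every $\varepsilon$-optimal policy can be forced to change its total communication power by any prescribed factor $\Omega(\varepsilon^{-1/2})$ times. This takes only $O(\log(1/\varepsilon))$ nodes.
- **Matching upper bound (Theorem 6.2).** Suppose that the budget varies by at most a factor of two, and that halving it costs bounded utility per node. Then $O(\varepsilon^{-1/2})$ swings suffice. If the utility is also strongly concave, the average sensing rate has bounded total variation, so the irregularity is specific to communication.
- **Hardness (Theorem 7.1).** With two link speeds, deciding whether the optimal rates equal the energy-rich rates is as hard as linear programming feasibility, under a reduction of linear size.

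The lower bound concerns the solutions themselves. It therefore applies to every algorithm, including that of [1] whenever its penalty terms are small enough to give $\varepsilon$-optimal output. It covers the radios of [1] (1.98W to send, 1.39W to receive, links of 1 and 2 Mbps) and its utility $-s^{-1/2}$. The examples are worst cases, however. We choose the topology, the maximum sensing rate and the budget interval, and the constants are large. The sink has unbounded degree and no power constraint.

Section II discusses earlier work and Section III gives the model. Section IV reduces the design of networks of identical nodes to a more flexible design problem. Section V describes the construction, and Section VI derives the two bounds. Section VII extends the construction to linear programming, and Section VIII concludes. The proofs of the lemmas are in the appendices.

## II. Related Work

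The regularity of energy-rich networks goes back to the work of Megiddo [2] and Fujishige [3] on lexicographically optimal flows and polymatroid bases. For fixed routes and several commodities, Tang, Wang and Low [4] showed that raising all link capacities can lower the throughput of a utility-optimal allocation.

Exponentially long solution paths are known for parametric linear programs [5], network flows [6], [7] and the Lasso [8]. Those constructions choose the numerical data freely. For approximate paths, Mairal and Yu [8] obtained $O(\varepsilon^{-1/2})$ pieces for the Lasso. Giesen *et al.* [9] showed that $\Theta(\varepsilon^{-1/2})$ solutions are needed in the worst case to cover an abstract concavely parameterized problem. Our upper bound uses the classical chord approximation of a concave function [10] and is included to show tightness. Our lower bound uses the weighted sum of tent-map iterates that approximates a parabola, as in Yarotsky [11]. It is related to the folding construction of Ben-Tal and Nemirovski [12].

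Three features separate our lower bound from these results:

a) It holds in a single-commodity network whose numerical data are fixed, so that only the topology grows.

b) It forces large alternations of one physical quantity, which is stronger than forcing many breakpoints.

c) It holds for every near-optimal solution, with the best possible dependence on the accuracy.

Itai [13] reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang [14] made the reduction nearly linear. Průša and Werner [15] gave linear-time reductions to several combinatorial relaxations. We borrow from this line of work the encoding of a linear system by additions. For energy-harvesting networks with link-independent energy costs, Marašević, Stein and Zussman [16] gave a combinatorial algorithm for time-invariant max-min fair routing, and showed that the time-varying problem is as hard as two-commodity flow. We obtain hardness already in the static problem, once a second link speed is present.

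## III. System Model and Problem Formulation

We use the model of [1] with identical nodes. Table I collects the main symbols.

TABLE I. NOTATION

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | number of sensor nodes | $P$ | common power budget |
| $s_i$, $S$ | sensing rate and its maximum | $\sigma$ | sensing power per unit rate |
| $f_e$, $F_e$ | link flow and link speed | $P^O$, $P^I$ | link-on sending and receiving power |
| $U$ | common utility | $V(P)$ | optimal total utility |
| $C(f)$ | communication power | $\theta$ | budget minus a base budget $P_0$ |

A network is a directed graph with $n$ sensor nodes and a sink that every node can reach. Link $e$ has speed (link-on goodput) $F_e$, so it is on for a fraction $f_e/F_e$ of the time. We assume $P^O>0$, $P^I\ge0$ and $\sigma\ge0$. The utility $U$ is concave and strictly increasing on $(0,\infty)$, and $U(0)$ is its limit at $0$, possibly $-\infty$.

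**Given:** a network and a budget $P$.

**Maximize:** $\Phi=\sum_i U(s_i)$.

**Constraints:**

1) At each sensor node $i$, outflow minus inflow equals $s_i$.
2) $0\le s_i\le S$ and $0\le f_e\le F_e$.
3) At each sensor node $i$,
$$\sigma s_i+P^O\sum_{e\text{ out of }i}\frac{f_e}{F_e}+P^I\sum_{e\text{ into }i}\frac{f_e}{F_e}\le P .$$

A feasible point $(s,f)$ is *$\varepsilon$-optimal* if $\Phi\ge V(P)-n\varepsilon$. An *$\varepsilon$-optimal policy* selects such a point for each budget in an interval. The communication power is
$$C(f)=(P^O+P^I)\sum_e f_e/F_e .$$

The *deficit* of a set of sensors is the sum of $S-s_i$ over the set. Let $u>0$ be the left derivative of $U$ at $S$. By concavity, a deficit $\delta$ costs at least $u\delta$ in utility compared with full rate.

In a *two-speed network*, each link is either *fast* or *slow*. We take the two speeds and $P^O,P^I$ to be rational. We choose units so that the speeds are $1$ and $1/\kappa$ with $\kappa>1$, and so that $P^O+P^I=1$. Put $\mu=(\kappa-1)P^O>0$. Suppose that node $i$ receives only on fast links and sends $t_i$ in total, of which $c_i$ leaves on slow links. Its power consumption is then
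$$(\sigma-P^I)s_i+t_i+\mu c_i. \tag{1}$$

## IV. Simplification: From Identical Nodes to Designs

We first show that groups of identical nodes can imitate nodes with individual supplies and limits.

Given $R>1$, fix a rational $h>0$ with
$$H:=(3+\mu)h\le \frac1{2\kappa}.$$
Fix an integer $N\ge 10R/h$ such that $Nh$ and $N\mu h$ are integers, and an integer $\Lambda\ge\kappa+1$. Set
$$S=N^{-2},\qquad P_0=(\sigma-P^I)S+\Lambda,\qquad P=P_0+\theta\quad(0\le\theta\le h).$$

**Definition.** A *design* is an acyclic directed graph with fast and slow links and three kinds of nodes:

- A *plain* node has a supply $d_v$.
- A *tight* node has a supply $d_v$ and a limit $k_v$.
- A *collector* has a limit $k_v$ and no outgoing links.

Only collectors receive slow links. All supplies and limits are multiples of $S$ in $[0,H]$. A collector with limit $H$ is called *spare*.

Write $\mathrm{in}(v)$, $\mathrm{out}(v)$ and $\mathrm{slow}(v)$ for the incoming, outgoing and slow outgoing flow on design links. The design constraints are
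$$\mathrm{out}(v)\ge \mathrm{in}(v)+d_v\qquad\text{at plain and tight nodes},\tag{2}$$
$$\mathrm{in}(v)+\mu\,\mathrm{slow}(v)\le k_v+\theta\qquad\text{at tight nodes},\tag{3}$$
$$\mathrm{in}(v)\le k_v\qquad\text{at collectors}.\tag{4}$$
A nonnegative flow is *exact at $v$* if it satisfies the constraints at $v$, with equality in (2), and $\mathrm{in}(v),\mathrm{out}(v)\le H$.

To turn a design into a network, we replace each design node by a *block* of identical sensor nodes. All added links are fast. A *leaf* of a node is a sensor whose only link goes to that node.

- A collector becomes a node with a link to the sink and $(1-k_v)/S-1$ leaves. At full rate this block generates $1-k_v$.
- A plain or tight node becomes a node with $Q_v/S-1$ leaves, where $Q_v=d_v+S$ for a plain node and $Q_v=\Lambda-k_v$ for a tight node. Its block also contains private collector blocks, to each of which the node has a link. Their limits are multiples of $S$, are at most $1/2$, and sum to $Q_v-d_v$.
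- A plain node with supply $0$ may instead be declared *long*. It becomes a directed path of $N$ sensors, entered at the first and left at the last. The last sensor also has a link to a private collector block of limit $NS=1/N$.

**Lemma 4.1:** Let $v$ be a design node.

(a) A flow that is exact at $v$ extends to a feasible operation of the block of $v$ with all its sensors at rate $S$.

(b) If the block is operated feasibly with deficit $\delta_v$, then each design constraint at $v$ is violated by at most $(1+\sigma)\delta_v$.

*Proof:* See Appendix A. ■

## V. Construction

We want the network to solve a linear program whose parameter is $\theta$. There are two obstacles. All sensors have the same utility, so priorities cannot be assigned by weights. Also, raising the budget relaxes all the power constraints at once. Feeders remove the first obstacle and rings remove the second.

### A. Feeders: Traffic of Low Priority

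A *feeder of length $L$* is a path of fast links $v_{L+1}\to v_L\to\dots\to v_1$, followed by a fast output link. The node $v_{L+1}$ is plain with supply $3h$. Each of $v_L,\dots,v_1$ is tight with supply $0$ and limit $3h$, and has a slow link to its own spare collector.

For $x\ge0$, let $W(x)$ be the maximum of $\sum(U(s_i)-U(S))$ over the sensors in the feeder's blocks, subject to their constraints and to an output of at most $x$. The function $W$ is concave, nondecreasing and nonpositive.

**Lemma 5.1:** For every $\omega>0$ there are $L$, $\underline\omega\in(0,\omega]$ and $\theta_0\in(0,h]$ with the following property. For all $\theta\in[0,\theta_0]$ and $\bar x\in[h,2h]$, there is a $w\in[\underline\omega,\omega]$ such that
$$W(x)\le W(\bar x)+w(x-\bar x)\qquad\text{for all }x\ge0. \tag{5}$$
Moreover, $W(\bar x)$ is finite and is attained with output exactly $\bar x$.

*Proof:* See Appendix B. ■

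An *inlet* is a tight node with supply $0$ and limit $h$. It receives the output $x$ of its own feeder and sends a flow $p$ on one fast link. Its *shortfall* is $\pi=h+\theta-x$.

For a feasible point of the whole network, let $\Delta$ be the deficit of all sensors outside feeders. Define the *error*
$$E=\Delta+\sum_{\text{inlets}}\max(\pi,0).$$
By Lemma 4.1(b), the design constraints outside feeders and the inequalities $p\ge h+\theta$ at the inlets have total violation $O(E)$. Throughout, the constant in $O(E)$ depends only on $h$, $\mu$ and $\sigma$.

### B. Rings: Variables That Do Not Drift with the Budget

A *ring* has $2m$ tight nodes, called *cells*, indexed cyclically. Each has supply $h$ and limit $(1+\mu)h$. Cell $j$ has five links:

- a fast link with flow $a_j$ from a *splitter*, which is a plain node of supply $\mu h$;
- a fast link with flow $b_j$ to a collector of limit $(1+\mu)h$;
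- a slow outgoing link with flow $c_j$, called its *port*;
- a fast link with flow $p_j$ from its own inlet;
- a fast link with flow $q_j$ to its own *outlet*, which is a tight node with supply $0$, limit $h$, and a fast link to its own spare collector.

Cells $2i-1$ and $2i$ share a splitter, while cells $2i$ and $2i+1$ share a collector. The flow from inlet to outlet is there to use up the extra budget $\theta$ at each cell.

For any $\xi\in[0,1]$, let $c_j=h\xi$ for odd $j$ and $c_j=h(1-\xi)$ for even $j$, and put
$$a_j=\mu(h-c_j),\qquad b_j=(1+\mu)(h-c_j),\qquad p_j=q_j=h+\theta. \tag{6}$$
Let each inlet receive $h+\theta$ and each outlet forward $h+\theta$. Substitution shows that this flow is exact at all the nodes just described.

Conversely, at any feasible point we define the *value* of the ring as $\xi=c_1/h$. Odd ports represent the literal $\xi$ and even ports represent the literal $\bar\xi=1-\xi$. We allow one link from a cell to its shared collector to be subdivided by any number of long nodes, and we call the resulting path the *wire*.

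**Lemma 5.2:** At every feasible point, summing over the cells of all rings,
$$\sum_j|h-c_j-c_{j+1}|=O(E).$$
If the wire starts at cell $j$, then each of its design links carries $(1+\mu)(h-c_j)+O(E)$. The constants do not depend on the length of the wire.

*Proof:* See Appendix C. ■

A *row* is an inequality stating that a sum of literals, possibly with repetitions, is at most some $k\in\{0,1,2,3\}$. We implement it by a collector of limit $kh$ that receives a separate port for each term. Each ring is made just long enough to supply the required ports. Each unused port goes to its own spare collector.

### C. A Network That Iterates the Tent Map

Let $T(g)=\min(2g,2-2g)$. Given $K\ge2$, let $r$ be the power of two with $K\le r<2K$, and put $r_k=\max(r2^{-k},1)$ for $0\le k\le K$. Then $r_K=1$ and $\sum_k r_k=O(K)$.

We use rings for variables $g_k^i$ and $z_k^i$, where the superscript is read modulo $r_k$. The rows are
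$$g_k^i\le 2g_{k-1}^i,\qquad g_k^i\le 2-2g_{k-1}^i\qquad(1\le k\le K,\ 0\le i<r_{k-1}), \tag{7}$$
$$4z_k^i\le 2g_k^i+z_{k+1}^i\qquad(0\le k\le K,\ 0\le i<r_k), \tag{8}$$
where $z_{K+1}^i=0$. In literal form, (7) reads $g_k+2\bar g_{k-1}\le2$ and $g_k+2g_{k-1}\le2$. Row (8) reads $4z_k+2\bar g_k+\bar z_{k+1}\le3$, or $4z_K+2\bar g_K\le2$ when $k=K$. Each variable occurs a bounded number of times, so all rings have bounded length.

For each $0\le i<r$ we add two more collectors of limit $2h$. The first receives a port of $g_0^i$ and the output of an additional inlet. The second receives a port of $\bar z_0^i$ and the output $y^i$ of a feeder, which we call a *probe*. These collectors express
$$g_0^i\le 1-\theta/h,\qquad y^i\le h+hz_0^i. \tag{9}$$

The feeders of inlets have length $L_1$ and the probes have length $L_2$. Finally, we place a wire of $M$ long nodes at an even cell of the ring of $g_K$.

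The intended values are
$$g_0^*=1-\theta/h,\qquad g_k^*=T(g_{k-1}^*),\qquad z_k^*=\tfrac12\sum_{j=k}^K4^{k-j}g_j^*,\qquad y^*=h+hz_0^*.$$
They satisfy (7)–(9), with $g_k^*,z_k^*\in[0,1]$ and $y^*\in[h,2h]$.

**Lemma 5.3:** There is a constant $B>0$, depending only on $h,\mu,\sigma$, such that every feasible point satisfies
$$\sum_{i}(y^*-y^i)\ \ge\ \tfrac12hr4^{-K}|g_K-g_K^*|-BE .$$

*Proof:* See Appendix D. ■

We now fix the feeders. Apply Lemma 5.1 with $\omega_1=u/(2+2\sigma)$ to obtain $L_1$ and $\underline\omega_1$. Apply it again with $\omega_2=\underline\omega_1/(2B)$ to obtain $L_2$ and $\underline\omega_2$. Let $\theta_0$ be the smaller of the two thresholds. None of these constants depends on $K$ or $M$.

**Theorem 5.4:** For $0\le\theta\le\theta_0$, every feasible point satisfies
$$V(P_0+\theta)-\Phi\ \ge\ \tfrac12\underline\omega_1E+\tfrac12\underline\omega_2\,hr4^{-K}|g_K-g_K^*|. \tag{10}$$

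*Proof:* We first build a *reference point*. Outside the feeders, use (6) with the intended values, and run every sensor at rate $S$ by Lemma 4.1(a). Operate each inlet's feeder optimally with output exactly $h+\theta$, and each probe optimally with output exactly $y^*$. Lemma 5.1 permits this. The resulting point is feasible. Let $\Phi^*$ be its utility.

For any feasible point, (5) gives
$$\Phi^*-\Phi\ \ge\ u\Delta+w_1\sum_{\text{inlets}}\pi+w_2\sum_i(y^*-y^i),$$
with $w_1\in[\underline\omega_1,\omega_1]$ and $w_2\in[\underline\omega_2,\omega_2]$.

A negative shortfall is a violation of (3) at an inlet. By Lemma 4.1(b), the negative shortfalls therefore sum to at least $-(1+\sigma)\Delta$. Hence the first two terms together are at least
$$\tfrac u2\Delta+\underline\omega_1\sum\max(\pi,0)\ \ge\ \underline\omega_1E.$$
By Lemma 5.3 and the choice of $\omega_2$, the third term is at least
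$$\tfrac12\underline\omega_2hr4^{-K}|g_K-g_K^*|-\tfrac12\underline\omega_1E.$$
Thus $\Phi^*-\Phi$ is at least the right side of (10). That quantity is nonnegative, so $\Phi^*=V(P_0+\theta)$. ■

## VI. Results

### A. The Lower Bound

**Theorem 6.1:** Fix rational radio powers $P^O>0$ and $P^I\ge0$, two distinct rational link speeds, and $R>1$. There is a maximum sensing rate $S$ with the following property. For every $\sigma\ge0$ and every concave, strictly increasing $U$, there are an interval $[P_0,P_1]\subseteq[P_0,2P_0]$ and a constant $\nu>0$ such that, for every sufficiently large $K$, there exist

- an acyclic two-speed network of $n=\Theta(K)$ identical sensor nodes of bounded degree,
- a threshold $\bar C>0$, and
- budgets $P^{(0)}<P^{(1)}<\dots<P^{(J)}$ in $[P_0,P_1]$, with $J\ge\nu2^K$,

for which every $\nu4^{-K}$-optimal point at budget $P^{(j)}$ satisfies
$$C(f)\le\bar C\quad\text{if $j$ is even},\qquad C(f)\ge R\,\bar C\quad\text{if $j$ is odd}.$$

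*Proof:* Use the network of Section V-C, with $P_1=P_0+\theta_0$. Apart from the links that enter or leave nodes of long blocks, it has at most $B'r$ links, where the integer $B'$ is independent of $K$ and $M$. Take $M=B'r$ and $\bar C=5M$. All blocks have bounded size, so $n=\Theta(r)=\Theta(K)$. The network is acyclic, and its sensor nodes have bounded degree.

Let $P^{(j)}=P_0+jh2^{-K}$ for $0\le j\le J=\lfloor 2^K\theta_0/h\rfloor$. For $k\ge1$, the map $T$ sends $i2^{-k}$ to $i'2^{-(k-1)}$, where $i'\in\{i,2^k-i\}$ has the same parity as $i$. At budget $P^{(j)}$ we therefore have $g_K^*=0$ for even $j$ and $g_K^*=1$ for odd $j$.

At a $\nu4^{-K}$-optimal point, the left side of (10) is $O(\nu r4^{-K})$. Hence $E=O(\nu)$ and $|g_K-g_K^*|=O(\nu)$, uniformly in $K$. By Lemma 5.2, we can choose the constant $\nu<\theta_0/(2h)$ so small that every design link of the wire carries a flow within $1/N$ of $(1+\mu)hg_K^*$.

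Consider, in each long block, the link entering its path and the $N-1$ links of the path.

If $j$ is odd, each of these $N$ links carries at least $h-1/N\ge h/2$. So
$$C(f)\ge MNh/2\ge5MR=R\,\bar C.$$

If $j$ is even, each of them carries at most $1/N+NS=2/N$, so together they use power at most $2$. The links into the block's private collector node carry at most $1$ in total, and its link to the sink carries at most $1$. Each long block thus accounts for power at most $4$. Every remaining link uses power at most $1$, so
$$C(f)\le4M+B'r=\bar C.\qquad ■$$

For small $\varepsilon>0$, take the largest $K$ with $\varepsilon\le\nu4^{-K}$. Then $n=\Theta(\log(1/\varepsilon))$, and every $\varepsilon$-optimal policy swings $\Omega(\varepsilon^{-1/2})$ times. On the same networks, every optimal policy swings $2^{\Omega(n)}$ times.

### B. A Matching Upper Bound

Consider any network, with arbitrary link speeds, and budgets $0<P_0<P_1\le2P_0$. Suppose that for some $D>0$,
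$$V(P_0)-V(P_0/2)\le Dn. \tag{11}$$

Halving a feasible point gives a point that is feasible for half the budget. So (11) holds for all networks with $D=\sup_{0<s\le S}(U(s)-U(s/2))$. This is finite if $U(0)$ is finite or if $U$ is logarithmic.

For the networks of Theorem 6.1, condition (11) holds for every $U$, with $D$ independent of $K$. Indeed, at $\theta=0$ we have $y^*=3h/2$ for all $K$. The reference point can then be chosen to use a fixed finite set of sensing rates, each of finite utility, and halving it loses a bounded amount per node.

**Theorem 6.2:** Assume (11).

(a) For every $\varepsilon>0$ there is a continuous, piecewise linear, $\varepsilon$-optimal policy on $[P_0,P_1]$ with at most $2\lceil\sqrt{D/(2\varepsilon)}\,\rceil$ pieces. Its communication power is monotone on each piece.

(b) If $U''\le-\lambda<0$ on $(0,S]$, then the average optimal sensing rate $\frac1n\sum_i s_i(P)$ has total variation at most $2\sqrt{D/\lambda}$ on $[P_0,P_1]$.

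*Proof:* The constraints are linear in $(s,f,P)$, so $V$ is concave and nondecreasing. By (11), its slopes on $[P_0,P_1]$ lie in $[0,2Dn/P_0]$. On an interval of length $\ell$ within which the slope drops by $d$, a concave function exceeds its chord by at most $\ell d/4$.

(a) Let $I=\lceil\sqrt{D/(2\varepsilon)}\,\rceil$. Cut $[P_0,P_1]$ into $I$ equal parts. Cut it also where the slope of $V$ passes each of the values $2Dni/(IP_0)$, $0<i<I$. This gives at most $2I$ pieces, each with
$$\ell d/4\le Dn/(2I^2)\le n\varepsilon.$$
Choose optimal points at the endpoints of the pieces and interpolate linearly. The interpolated points are feasible, and their utility is at least the chord of $V$. The function $C$ is linear, so it is monotone along each piece.

(b) Take any partition of $[P_0,P_1]$, and let $s,s'$ be the optimal rates at the ends of one piece. The midpoint of the two optimal points is feasible at the middle budget. Its utility exceeds the chord by at least $\lambda\|s-s'\|_2^2/8$. Thus $\|s-s'\|_2\le\sqrt{2\ell d/\lambda}$.

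Over all pieces, $\sum\ell\le P_0$ and $\sum d\le2Dn/P_0$. Cauchy's inequality gives $\sum\|s-s'\|_2\le2\sqrt{Dn/\lambda}$. On each piece, the average rates at the two ends differ by at most $\|s-s'\|_2/\sqrt n$, which proves the claim. ■

Theorems 6.1 and 6.2(a) show that, among networks satisfying (11) with a sufficiently large constant $D$, the worst-case number of unavoidable swings is $\Theta(\varepsilon^{-1/2})$.

## VII. Extension: Recognizing an Energy-Rich Budget

To apply the fairness theorem of [1] at a finite budget, one needs to know that the power constraints do not change the optimal rates. With a single link speed, this is easy to test. Once the rates are given, (1) turns each power constraint into a node capacity, so one maximum flow computation decides whether those rates are feasible. A second speed changes the situation.

**Theorem 7.1:** Fix rational radio powers and two link speeds as in Theorem 6.1, and fix $\sigma\ge0$. Let $S$ and $P_0$ be as in Section IV. Let $Ax=b$, $x\ge0$ be a linear system with integer coefficients whose nonzero entries have $\ell$ bits in total. In nearly linear time one can construct a two-speed network of $O(\ell)$ identical sensor nodes of bounded degree such that:

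(a) without power constraints, all sensors can run at rate $S$;

(b) at budget $P_0$, all sensors can run at rate $S$ if and only if the system is feasible.

Consequently, for every $U$, the optimal rates at $P_0$ equal the energy-rich rates if and only if the system is feasible.

*Proof:* We begin with the standard encoding by additions [13]–[15]. Discard zero rows and columns. Every subdeterminant and every absolute row sum of $(A\,|\,b)$ is at most $2^\ell$ in magnitude. By Cramer's rule, a feasible system therefore has a solution with all coordinates at most $2^\ell$.

Starting from a variable equal to $1$, obtain $\tau=2^{-2\ell}$ by $2\ell$ equations of the form $\xi'+\xi'=\xi$. Write the system as $Ax'=b\tau$, and move terms so that all coefficients on both sides are nonnegative. Compute each side by doublings and additions along the binary expansions of the coefficients. The constant zero is available through $\xi+\xi=\xi$.

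This gives $O(\ell)$ equations of the forms $\xi=1$ and $\xi_1+\xi_2=\xi_3$. For the solution above, $x'=\tau x$ and all intermediate values lie in $[0,1]$. So the new equations have a solution in $[0,1]$ exactly when the original system is feasible.

The equation $\xi=1$ is the row $\bar\xi\le0$. The equation $\xi_1+\xi_2=\xi_3$ is the pair of rows
$$\xi_1+\xi_2+\bar\xi_3\le1,\qquad \bar\xi_1+\bar\xi_2+\xi_3\le2.$$
Implement these rows as in Section V-B with $\theta=0$, and replace every feeder by a plain node of supply $h$. The total size is $O(\ell)$.

If the rows have a solution in $[0,1]$, then (6) and Lemma 4.1(a) give a feasible point with all rates $S$. Conversely, suppose that all rates are $S$. Every inlet then receives at least $h$, so $E=0$. By Lemma 5.2, each port carries exactly $h$ times its literal. The ring values lie in $[0,1]$ because flows are nonnegative, and they satisfy the rows by (4). This proves (b).

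For (a), constraint (3) is no longer needed. Each splitter sends its supply to one of its cells. Each cell sends all its design flow, at most $(2+\mu)h\le H$, through its outlet to the spare collector. ■

## VIII. Conclusion

The small dip in communication power reported in [1] can grow into a swing by any fixed factor. With identical nodes and two link speeds, such swings can be forced $\Theta(\varepsilon^{-1/2})$ times on every $\varepsilon$-optimal policy. Networks of the same kind can encode arbitrary systems of linear inequalities.

Two questions remain open:

- Our rings need two link speeds. How many swings can be forced with a single speed?
- We chose the topology freely. Does the lower bound persist in planar networks, or when link speeds are determined by distances in the plane?

## Appendix A: Proof of Lemma 4.1

(a) Run all sensors at rate $S$, and send each private collector exactly its limit. Equality in (2) gives flow conservation.

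Design links carry at most $H\le1/(2\kappa)$. Links to the sink carry at most $1$, by (4) and the choice of the private flows. Every other link carries at most $\max(1/2,H+1/N)\le1$. So all link capacities hold.

Except for the central node of a tight block, every node sends at most $1$ in total. It therefore uses power at most $\sigma S+\kappa\le P_0$. The central node of a tight block sends $\Lambda-k_v+\mathrm{in}(v)$. By (1) and (3), its power is
$$P_0-k_v+\mathrm{in}(v)+\mu\,\mathrm{slow}(v)\le P_0+\theta .$$

(b) A collector block sends $\mathrm{in}(v)+1-k_v-\delta_v$ to the sink. This is at most $1$, so $\mathrm{in}(v)\le k_v+\delta_v$. The same holds for private collectors.

For any other block, write $\delta_v=\delta'+\delta''$, where $\delta''$ is the deficit of its private collectors. Put $Q_v=NS$ for a long node. The sensors outside the private collectors generate $Q_v-\delta'$, and the private collectors accept at most $Q_v-d_v+\delta''$. Hence
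$$\mathrm{out}(v)\ge\mathrm{in}(v)+d_v-\delta_v .$$

At a tight node, the central node sends $\mathrm{in}(v)+\Lambda-k_v-\delta'$. If its own sensing rate is $s$, then (1) gives
$$\mathrm{in}(v)+\mu\,\mathrm{slow}(v)\le k_v+\theta+\delta'+(\sigma-P^I)(S-s)\le k_v+\theta+(1+\sigma)\delta_v .\qquad ■$$

## Appendix B: Proof of Lemma 5.1

Let $x_j$ be the flow entering $v_j$, let $c_j$ be the flow on its slow link, and let $x_0$ be the output. Put $\gamma=1+1/\mu$. We estimate $W$ at three points.

*Output $3h$.* The flow $x_j=3h$, $c_j=0$ is exact throughout the feeder. So $W(3h)=0$.

*Output $0$.* Put
$$x_j=3h(1-\gamma^{-j}),\qquad c_j=3h\gamma^{-j}/\mu .$$
Then $x_0=0$, $x_j=x_{j-1}+c_j$ and $x_j+\mu c_j=3h$. This flow is exact everywhere except at $v_{L+1}$, which sends $3h\gamma^{-L}$ less than its supply. For large $L$ we can lower the sensing rate of that one node by this amount. By continuity of $U$ at $S$, we can fix $L$ so that
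$$W(0)\ge U(S-3h\gamma^{-L})-U(S)\ge-\omega h. \tag{B1}$$

*Output at most $2h$.* Let the feeder have deficit $\delta$, and put $\zeta=(1+\sigma)\delta$. Lemma 4.1(b) gives
$$3h-x_L\le\zeta,\qquad x_{j-1}\ge x_j-c_j-\zeta,\qquad \mu c_j\le3h-x_j+\theta+\zeta .$$
Therefore $3h-x_{j-1}\le\gamma(3h-x_j+\theta+\zeta)$. By induction,
$$h\le3h-x_0\le(L+1)\gamma^L(\theta+\zeta).$$
Set $\theta_0=h/(2(L+1)\gamma^L)$. For $\theta\le\theta_0$ we obtain $\zeta\ge\theta_0$, so
$$W(2h)\le-u\theta_0/(1+\sigma). \tag{B2}$$

By (B1), $W$ is finite. Let $w\ge0$ be a supergradient of $W$ at $\bar x\in[h,2h]$, so that (5) holds. Taking $x=0$ in (5) gives $w\bar x\le W(\bar x)-W(0)\le\omega h$, so $w\le\omega$. Taking $x=3h$ gives $0\le W(2h)+2hw$. By (B2),
$$w\ge\underline\omega:=\frac{u\theta_0}{2h(1+\sigma)} .$$

The maximum defining $W(\bar x)$ is attained, by compactness and upper semicontinuity. If it were attained with an output $x<\bar x$, then $W(x)=W(\bar x)$. This contradicts (5), since $w>0$. ■

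## Appendix C: Proof of Lemma 5.2

For a family of inequalities indexed by cells or by pairs of adjacent cells, we write $\lesssim$ or $\gtrsim$ when the violations sum to $O(E)$ over all rings.

The inlets and outlets give $q_j\lesssim h+\theta\lesssim p_j$. Define
$$\alpha_j=\mu(h-c_j)-a_j,\qquad G_j=h-c_j-c_{j+1}.$$

Constraint (3) at cell $j$ gives $a_j+p_j+\mu c_j\lesssim(1+\mu)h+\theta$, so
$$\alpha_j\gtrsim0. \tag{C1}$$
Constraint (2) gives $b_j+c_j+q_j\gtrsim a_j+p_j+h$, so
$$b_j\gtrsim(1+\mu)(h-c_j)-\alpha_j. \tag{C2}$$

For odd $j$, the splitter gives $a_j+a_{j+1}\gtrsim\mu h$. That is,
$$\mu G_j\gtrsim\alpha_j+\alpha_{j+1}\qquad(j\text{ odd}). \tag{C3}$$

For even $j$, the shared collector gives $b_j+b_{j+1}\lesssim(1+\mu)h$. This remains true in the presence of the wire: by (2), the flow along the wire is nondecreasing up to a total error $O(E)$. Using (C2),
$$(1+\mu)G_j\lesssim\alpha_j+\alpha_{j+1}\qquad(j\text{ even}). \tag{C4}$$

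In each ring, the sum of $G_j$ over odd $j$ equals the sum over even $j$, since both equal $mh-\sum_jc_j$. Let $\Gamma$ be this common sum, totalled over all rings. Summing (C3) and (C4) gives
$$(1+\mu)\Gamma-O(E)\le\sum_j\alpha_j\le\mu\Gamma+O(E).$$
Hence $\Gamma\le O(E)$, and so $\sum_j\alpha_j\le O(E)$. Together with (C1), this yields $\sum_j|\alpha_j|=O(E)$.

Now (C3) gives $G_j\gtrsim0$ for odd $j$, and in particular $|\Gamma|=O(E)$. Likewise, (C4) gives $G_j\lesssim0$ for even $j$. Each of the two families has one sign up to total error $O(E)$, and each sums to $\Gamma$. Therefore $\sum_j|G_j|=O(E)$.

Finally, let the wire start at cell $j$, and let $j'$ be the cell that shares its collector. By (C2), each design link of the wire carries at least
$$b_j-O(E)\ge(1+\mu)(h-c_j)-O(E).$$
By the collector's constraint and (C2) for $j'$, it carries at most
$$(1+\mu)h-b_{j'}+O(E)\le(1+\mu)c_{j'}+O(E)=(1+\mu)(h-c_j)+O(E).\qquad ■$$

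## Appendix D: Proof of Lemma 5.3

The rings have bounded length. By Lemma 5.2, the port flows therefore differ from $h$ times their literals by $O(E)$ in total. So the ring values and probe outputs satisfy (7)–(9) with total violation $O(E)$.

Let $g_k$ and $z_k$ be the averages of $g_k^i$ and $z_k^i$ over their $r_k$ copies. Each family of inequalities with index $k$ has at least $r_k$ members, and it uses the copies of each of its variables equally often. The averages thus satisfy the inequalities of index $k$ up to an error $\zeta_k/r_k$, where $\zeta_k\ge0$ and $\sum_k\zeta_k=O(E)$. Here (9) has index $0$. Since $r_k\ge r2^{-k}$,
$$\sum_k4^{-k}\zeta_k/r_k=O(E/r). \tag{D1}$$

Put $e_k=g_k^*-g_k$. Multiply the averaged row (8) by $4^{-k-1}$ and sum over $k$. The terms in $z_1,\dots,z_K$ cancel, leaving $z_0\le\frac12\sum_k4^{-k}g_k+O(E/r)$. Hence
$$z_0^*-z_0\ge\tfrac12\sum_{k=0}^K4^{-k}e_k-O(E/r). \tag{D2}$$

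For $k\ge1$, let $T_k$ be one of the affine maps $g\mapsto2g$ and $g\mapsto2-2g$ for which $T_k(g_{k-1}^*)=g_k^*$. Define the slacks
$$\rho_0=g_0^*-g_0,\qquad\rho_k=T_k(g_{k-1})-g_k .$$
By (7) and (9), $\rho_k\ge-\zeta_k/r_k$. Also $e_0=\rho_0$ and $e_k=\pm2e_{k-1}+\rho_k$. Expanding this recursion gives
$$\sum_k4^{-k}e_k=\sum_k\beta_k\rho_k,\qquad \beta_k=4^{-k}\Big(1+\sum_{j=1}^{K-k}\pm2^{-j}\Big).$$
Whatever the signs are,
$$2^{-K-k}\le\beta_k\le2\cdot4^{-k}.$$

The upper bound on $\beta_k$ and (D1) give
$$\sum_k\beta_k\rho_k\ge\sum_k\beta_k|\rho_k|-O(E/r).$$
The lower bound on $\beta_k$ gives
$$|e_K|\le\sum_k2^{K-k}|\rho_k|\le4^K\sum_k\beta_k|\rho_k| .$$
Substituting these into (D2), we obtain
$$z_0^*-z_0\ge\tfrac124^{-K}|e_K|-O(E/r).$$

Finally, summing the second inequality of (9) over the $r$ probes gives
$$\sum_i(y^*-y^i)\ge hr(z_0^*-z_0)-O(E)\ge\tfrac12hr4^{-K}|e_K|-O(E).$$
Since $r_K=1$, the average $g_K$ is the value of the single ring of that name. All constants depend only on $h$, $\mu$ and $\sigma$. ■
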